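\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\new}{\mathit{new}}
\newcommand{\get}{\mathit{get}}
\newcommand{\putt}{\mathit{put}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\st}{\mathit{st}}
\newcommand{\lp}{\mathit{lp}}
\newcommand{\state}[2]{\langle #1,\,#2\rangle}
\newcommand{\eop}{\hfill$\Box$}

\title{Tupling without Goal Rearrangements\\
for Logic Programs with One Recursion Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pettorossi and Proietti showed by examples that goal equalities can take the
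place of the goal rearrangements needed for tupling, and they left open the
design of strategies. We give a terminating strategy for moded definite programs
with one recursion argument. Parameters, conditionals and nondeterminism are
allowed. Given a number $K$, the strategy derives a program which, for every
ordinary goal, preserves universal termination, the most general answers and the
order of the calls, and enlarges the search tree by at most a constant factor.
Suppose that skipping, along each branch, the syntactically repeated calls of
functional predicates leaves at most $K$ recursive calls on each node of the
input. Then the derived program is as efficient as this form of memoization, up
to a constant factor.

For primitive recursive schemes with tests and uninterpreted operations, written
in a normal form, the strategy is complete for linear time. Either a suitable
$K$ can be computed and the derived program is linear, or linear time is
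achieved neither by tabling nor by any first order unfold/fold derivation which
uses functionality and arbitrary goal rearrangements.

We also show that the original correctness theorem for goals as arguments fails
as stated. Our replacement laws hold in an amended sense, and our proofs do not
use that theorem.
\end{abstract}

\section{Introduction}

In the methodology of Burstall and Darlington~\cite{BD77}, transformation rules
are responsible for correctness and strategies are responsible for efficiency.
One of the main strategies is \emph{tupling}. It collects into one definition
the calls which share subcomputations, and then it looks for a recursive program
for that definition. It can reduce exponential time to linear time.

In logic programming, calls can be folded together only if they are adjacent.
The rules of Tamaki and Sato~\cite{TS84} therefore let us permute the atoms of a
clause. Under the left-to-right evaluation of Prolog, a permuted atom may be
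called before its input is known, or before the test which guards it. The
derived program may then be slower than the initial one, or fail to terminate.

Pettorossi and Proietti~\cite{PP04} proposed a way out, based on variables which
range over goals.

\begin{example}
In the conjunction $p(T,A),\ \mathit{test}(A),\ q(T,B)$ we wish to tuple $p$ and
$q$. We may write it as
\[
G=q(T,B),\ p(T,A),\ \mathit{test}(A),\ G .
\]
The first two conjuncts can now be folded together, while $q(T,B)$ is still
evaluated after the test.\eop
\end{example}

They applied this device to several programs, with definitions invented for each
of them, and they left the design of strategies as future work. Two questions
arise. Can the definitions be found mechanically? And does the device recover
all the efficiency that one would get by rearranging goals?

We answer these questions for programs with one recursion argument, which we
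call \emph{traversal programs}.

\smallskip\noindent
(i) We give a strategy, with a numerical parameter $K$, which terminates on
every traversal program. For all ordinary goals, ground or not, the derived
program preserves universal termination and the most general answers. It makes
its calls in the original order, it has no more branches to explore, and its
search tree is larger by at most a constant factor (Theorem~\ref{th:main}).

\smallskip\noindent
(ii) We compare the derived program with an interpreter which, along each
branch, skips every syntactically repeated call of a functional predicate. If
this interpreter executes at most $K$ recursive calls on each node of the input,
the derived program matches it up to a constant factor (Theorem~\ref{th:main}).
For functional predicates without parameters the hypothesis always holds, with
$K$ the number of predicates (Corollary~\ref{cor:noparam}).

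\smallskip\noindent
(iii) For primitive recursive schemes with parameters and tests, in the normal
form of Section~\ref{sec:complete}, we prove a dichotomy
(Theorem~\ref{th:complete}). Either a suitable $K$ can be computed and the
derived program takes linear time, or there are inputs of size $O(n)$ and
interpretations which require $\Omega(n\log n/\log\log n)$ steps. The lower
bound applies to tabling and to every program derived by first order unfolding,
folding, functionality and arbitrary goal rearrangements. Hence, whenever those
rules can make such a scheme linear, our strategy does so without rearranging
goals. For schemes without tests it is decidable which case holds.

\smallskip
We cannot obtain (i) from the correctness theorem of~\cite{PP04}, because that
theorem fails when a goal argument is executed twice
(Example~\ref{ex:counter}). We keep the four rules, amend the notion of
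replacement law, and prove correctness directly.

Section~\ref{sec:example} illustrates the method.
Sections~\ref{sec:language} and~\ref{sec:rules} recall the language and the
rules. Section~\ref{sec:traversal} defines traversal programs and their memoized
evaluation. The strategy is given in Section~\ref{sec:strategy}, and its
properties are stated in Sections~\ref{sec:correct} and~\ref{sec:complete}.
Section~\ref{sec:final} discusses related work. The Appendix contains the
remaining proofs.

\section{A Motivating Example}\label{sec:example}

The following program \emph{Pipe} evaluates a pipeline. The predicate $\get$
passes a value forwards through the stages and $\putt$ passes a value backwards.
The constructor $\lp$ turns a round trip into the start of a new pipeline.
\[
\begin{array}{rl}
1.&\get(\nil,0)\leftarrow\\
2.&\get(\st(T),Y)\leftarrow \get(T,A),\ f(A,Y)\\
3.&\get(\lp(T),Y)\leftarrow \get(T,A),\ \putt(T,A,Y)\\
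4.&\putt(\nil,U,U)\leftarrow\\
5.&\putt(\st(T),U,V)\leftarrow \get(T,A),\ h(A,U,B),\ \putt(T,B,V)\\
6.&\putt(\lp(T),U,U)\leftarrow
\end{array}
\]
Here $f$ and $h$ compute their last argument as a function of the others, and
they may loop if those are unbound. A call of $\get$ on $\lp(\st(t))$ makes two
calls of $\get$ on $t$, so \emph{Pipe} takes exponential time.

Ordinary tupling starts from $\get(T,Y),\putt(T,U,V)$. After unfolding and
removing the repeated call, the case of $\st$ has the body
\[
\get(T,A),\ f(A,Y),\ h(A,U,B),\ \putt(T,B,V).
\]
Every permutation which makes $\get$ and $\putt$ adjacent calls some atom before
its input has been computed. With a goal equality we proceed as follows.

\smallskip\noindent
(\emph{Step} A) We introduce the definition
\[
7.\quad \new(T,Y,U,V,G)\leftarrow G=\putt(T,U,V),\ \get(T,Y).
\]
(\emph{Step} B) We unfold both atoms. The goal bound to $G$ runs after $\get$
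has finished, so it can reuse the value $A$. For $\st$ we get the body
\[
G=(h(A,U,B),\putt(T,B,V)),\ \get(T,A),\ f(A,Y).
\]
We replace $\putt(T,B,V)$ by $G_1$, insert $G_1=\putt(T,B,V)$ in front of
$\get(T,A)$, and fold. The three cases give:
\[
\begin{array}{rl}
8.&\new(\nil,0,U,V,G)\leftarrow G=(U=V)\\
9.&\new(\st(T),Y,U,V,G)\leftarrow G=(h(A,U,B),G_1),\ \new(T,A,B,V,G_1),\ f(A,Y)\\
10.&\new(\lp(T),Y,U,V,G)\leftarrow G=(U=V),\ \new(T,A,A,Y,G_1),\ G_1
\end{array}
\]
(\emph{Step} C) In the same way we replace clause 3 by
\[
11.\quad \get(\lp(T),Y)\leftarrow \new(T,A,A,Y,G_1),\ G_1 .
\]
The final program makes a linear number of calls, and it calls $f$ and $h$ with
their inputs known.

In this example every node receives $\get$ and then possibly $\putt$. In
general, the calls which a node receives, their order, and the arguments they
share depend on tests made at run time. A call may reuse the work of another one
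only if that one has actually been made. Our general definitions will therefore
contain a tree of nested goal equalities, with one vertex for each possible
sequence of calls.

\section{The Language and its Operational Semantics}\label{sec:language}

We recall the language of~\cite{PP04}. Terms $t$ are built from individual
variables and function symbols, and they contain no goals. Goals have the syntax
\[
g::=G\mid\true\mid\false\mid t_1=t_2\mid g_1=g_2\mid p(u_1,\dots,u_m)\mid
g_1\wedge g_2\mid g_1\vee g_2 ,
\]
where $G$ is a goal variable and each $u_i$ is a term or a goal. Conjunction,
also written as a comma, is associative with unit $\true$. A program has one
clause $p(V_1,\dots,V_m)\leftarrow g$ for each predicate, with distinct
variables in the head. A goal or a program is \emph{ordinary} if it has no goal
variables, goal equalities or goal arguments. Ordinary programs are a notation
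for definite programs.

The semantics inspects terms only when it evaluates a term equality. Instead of
applying unifiers, we may thus collect the term equalities in a \emph{store}
$E$. A \emph{solution} of $E$ is a unifier of its equalities. The
\emph{deduction tree} $D_P(g)$ of a goal $g$ in a program $P$ has root
$\state{g}{\emptyset}$ and is generated by the following rules.
\begin{itemize}
\item[(tt)] $\state{\true}{E}$ is a success leaf. Its answer is a most general
solution of $E$, restricted to the variables of the initial goal.
\item[(ff)] $\state{\false\wedge k}{E}$ is a failure leaf.
\item[(teq)] $\state{(t_1=t_2)\wedge k}{E}$ has the child
$\state{k}{E\cup\{t_1=t_2\}}$ if this store is solvable. Otherwise it is a
failure leaf.
\item[(geq)] $\state{(G=g_1)\wedge k}{E}$ has the child
$\state{k\{G/g_1\}}{E}$ if the variable $G$ does not occur in $g_1$.
\item[(at)] $\state{p(\bar u)\wedge k}{E}$ has the child
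$\state{b\{\bar V/\bar u\}\wedge k}{E}$, where $p(\bar V)\leftarrow b$ is a
fresh copy of the clause for $p$.
\item[(or)] $\state{(g_1\vee g_2)\wedge k}{E}$ has the children
$\state{g_1\wedge k}{E}$ and $\state{g_2\wedge k}{E}$.
\end{itemize}
A node to which no rule applies is \emph{stuck}. A goal is \emph{safe} if its
tree has no stuck node. It \emph{terminates} if it is safe and its tree is
finite, and it \emph{succeeds} if, in addition, there is a success leaf. The
\emph{size} $|D|$ of a tree is its number of nodes. Its \emph{depth} is the
largest number of (at) steps on a branch.

We write $P\sqsubseteq R$ if every ordinary goal $g$ over the predicates of $P$
which terminates in $P$ also terminates in $R$, with \emph{equally general}
answers. This means that each instance of $g$ computed by either program is an
instance of one computed by the other.

The following property is immediate from the rules.

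\smallskip\noindent
\emph{Property} (M). Suppose that $E'$ implies $E$, that is, every solution of
$E'$ solves $E$. Then the tree below $\state{k}{E'}$ is obtained from the tree
below $\state{k}{E}$ by cutting some branches at term equalities, and its
answers are instances of the corresponding answers. Suppose also that every
solution of $E$ becomes a solution of $E'$ after changing it on some variables
which occur neither in $k$ nor in the initial goal. Then nothing is cut and
corresponding answers are variants. In this case we say that the two stores are
\emph{equivalent}.

\section{The Transformation Rules}\label{sec:rules}

A transformation sequence starts from a program $P$ and uses the following rules
of~\cite{PP04}. We state only the cases that we need.

\smallskip\noindent
\emph{Rule R1} (\emph{Definition}). Add a clause $\new(\bar V)\leftarrow g$,
where $\new$ is a fresh predicate, $g$ uses only predicates of $P$, and $\bar V$
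lists all variables of $g$.

\smallskip\noindent
\emph{Rule R2} (\emph{Unfolding}). Replace an atom occurring anywhere in a body
by the corresponding instance of a fresh copy of its body in $P$.

\smallskip\noindent
\emph{Rule R3} (\emph{Folding}). If $\new(\bar V)\leftarrow g$ was introduced by
R1, replace an occurrence of $g\vartheta$ anywhere in a body by
$\new(\bar V)\vartheta$.

\smallskip\noindent
\emph{Rule R4} (\emph{Goal Replacement}). Replace $h\leftarrow g_1$ by
$h\leftarrow g_2$, where $g_1$ and $g_2$ use only predicates of $P$ and form a
replacement law for the variables of $h$.

\begin{definition}[Replacement Law]\label{def:law}
The goals $g_1,g_2$ form a \emph{replacement law} for a set $V$ of variables if
the following holds for every substitution $\vartheta$ and every goal $k$ which
share with $g_1,g_2$ only variables of $V$. If $g_1\vartheta\wedge k$ terminates
in $P$, then $g_2\vartheta\wedge k$ terminates in $P$, its depth is not larger,
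and it succeeds iff $g_1\vartheta\wedge k$ does.
\end{definition}

The weak laws of~\cite[Definition 3]{PP04} are tested in all goal contexts.
Proposition~4 of that paper asserts that the contexts above suffice. This is not
so, because a context can run a goal twice with the same local variables.

\begin{example}\label{ex:counter}
The goals $\true$ and $(G=\true)\wedge G$ form a law for $V=\emptyset$ in the
sense of Definition~\ref{def:law}. This is a case of the law of~\cite{PP04}
which introduces goal equalities. In the context $(C=\_\,)\wedge C\wedge C$ the
first goal succeeds, while the second one reaches $\true=\true$ and is stuck.

Unfolding is affected too. Consider the program
\[
h\leftarrow \mathit{twice}(q)\qquad
\mathit{twice}(C)\leftarrow C\wedge C\qquad
q\leftarrow G=\true .
\]
The goal $h$ succeeds, since each call of $q$ has its own copy of $G$. One
unfolding step gives $h\leftarrow\mathit{twice}(G=\true)$, and now $h$ is not
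safe. This sequence has no folding and no goal replacement, so it satisfies the
hypotheses of Theorems 1--3 of~\cite{PP04}, and it violates their
conclusions.\eop
\end{example}

For this reason we use Definition~\ref{def:law} and we apply R4 to whole bodies
only. Moreover, every goal that we suspend will begin with an equality
$H=\true$, called a \emph{lock}, which prevents a second execution.

\section{Traversal Programs and Memoization}\label{sec:traversal}

The arguments of each predicate are divided into inputs and outputs, which we
separate by a semicolon. The user declares some predicates to be
\emph{functional}. For such a predicate $q$ we assume that, whenever
$q(\bar s;\bar t)$ and $q(\bar s;\bar t')$ are logical consequences of the
program, ground or not, we have $\bar t=\bar t'$. A functional predicate may
fail, loop, or return an answer several times. Modes put no restriction on the
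instantiation of goals.

A \emph{tree body} is a goal of the form
\[
b::=c\ \mid\ c\wedge(b_1\vee\dots\vee b_k)\qquad(k\ge2),
\]
where $c$ is a possibly empty conjunction of atoms and term equalities. In the
first alternative $c$ is called a \emph{final conjunction}. A \emph{path} of $b$
is the sequence of conjuncts obtained by choosing one alternative in each
disjunction that is met.

\begin{definition}[Traversal Program]
A \emph{traversal program} is an ordinary program with two kinds of predicates.
\emph{Basic} predicates have arbitrary clauses which use only basic predicates.
Each \emph{traversal} predicate has a clause $p(T,\bar X;\bar Y)\leftarrow b$,
where $b$ is a tree body and, along each path of $b$:
\begin{itemize}
\item[(a)] the outputs of the atoms are distinct variables which do not occur in
the head;
\item[(b)] each input of an atom is $T$, a variable of $\bar X$, or an output of
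an earlier atom;
\item[(c)] the first input of each traversal atom is an output of an earlier
atom $d(T;\bar Z)$, where $d$ is basic and functional.
\end{itemize}
We call $T$ the \emph{recursion argument} and $\bar X$ the \emph{parameters}.
\end{definition}

Term equalities are not restricted. Conditions (a) and (b) are a matter of
naming: inputs can be built by basic predicates, and outputs can be matched by
equalities placed before the call. The real restriction is (c). A typical $d$ is
$d(T;L,R)\leftarrow T=t(L,R)$, but $d$ need not return subterms and the program
need not terminate. The program \emph{Pipe}, and the program \emph{Deepest}
of~\cite{PP04}, are traversal programs once they are written in this notation.

We assume that the arguments of each traversal atom of an initial goal are
distinct variables, shared with no other atom. Every ordinary goal is put in
this form by inserting equalities in front of its atoms. This changes sizes by
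at most a constant factor, and it changes neither the answers nor the number of
leaves.

When rule (at) is applied to a traversal atom $A$, the atoms of the body are
said to be \emph{issued} by $A$.

\begin{definition}[Memoized Tree]\label{def:memo}
Let $g$ be an ordinary goal and $1\le K\le\infty$. The tree $M_K(g)$ is built
like $D_P(g)$, with the following changes. Along each branch, the traversal
calls which are executed are arranged in \emph{blocks}.
\begin{itemize}
\item[(i)] A traversal atom of $g$ is executed by rule (at), and it forms a
block by itself.
\item[(ii)] Let the selected atom $q(\bar x;\bar y')$ be issued by a member of
the block $B$. Suppose that $q$ is functional and that a member of $B$ has
issued an executed call $q(\bar x;\bar y)$ with the same input variables. Then
the atom is \emph{skipped}: in one step we add $\bar y'=\bar y$ to the store,
failing if the result is unsolvable, and we replace $\bar y'$ by $\bar y$ in the
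rest of the goal.
\item[(iii)] Any other atom is executed by rule (at). The executed traversal
calls which are issued by members of $B$ and have the same first argument are
cut, in order of execution, into blocks of $K$ calls. The last block may be
shorter.
\end{itemize}
The \emph{width} of $g$ is the supremum of the sizes of the blocks in
$M_\infty(g)$.
\end{definition}

In $M_\infty(g)$ a block consists of all executed calls on one node of the
input, and no functional call is issued and executed twice from one node with
the same input variables. Since skipping identifies outputs, it can expose
further repetitions. If $g$ has width at most $K$, then $M_K(g)=M_\infty(g)$.
All goals of \emph{Pipe} and \emph{Deepest} have width at most $2$. For
\emph{Deepest} this holds although the predicate $\mathit{deepest}$ is not
functional.

\section{The Transformation Strategy}\label{sec:strategy}

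Fix a traversal program $P$ and an integer $K\ge1$. A \emph{history} is a
sequence of between $1$ and $K$ traversal atoms such that all arguments are
variables, all first arguments are the same, and the outputs of each atom are
distinct and occur neither among its inputs nor in earlier atoms.

Up to renaming there are finitely many histories. Ordered by prefix, they form a
finite forest. We label each vertex $v$ by an atom $A_v$ so that the labels from
the root down to $v$ spell the history $v$. Let $N_v$ be the set of variables of
$A_v$ which do not occur in the labels of the proper ancestors of $v$. We choose
the labels so that the sets $N_v$ are pairwise disjoint. With distinct goal
variables $G_v$ and $H_v$ we define, from the leaves upwards,
\[
S_v\ =\ W_v\wedge A_v,\qquad
W_v\ =\bigwedge_{u\text{ child of }v}\bigl(G_u=(H_v=\true\ \wedge\ S_u)\bigr).
\]
The right hand side of the equality for $G_u$ is the \emph{suspension} for $u$.
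Thus $S_v$ offers one suspension for each possible next call, and then it makes
the call $A_v$. The children of $v$ share the lock $H_v$, so at most one of them
can be run.

\medskip
\noindent\hrulefill

\noindent\emph{The Tupling Strategy with Histories}

\smallskip\noindent
(\emph{Step} A) For each root $r$ introduce the definition
$\new_r(\bar V)\leftarrow S_r$, where $\bar V$ lists the variables of $S_r$.

\smallskip\noindent
(\emph{Step} B) Transform each of these clauses as follows.

\smallskip\noindent
(B.1) \emph{Unfolding.} Unfold every $A_v$, obtaining a tree body $b_v$ with
fresh local variables. Then, from the leaves of the forest upwards, remove $W_v$
from the front of $b_v$ and insert a copy of it at the beginning of each final
conjunction of $b_v$.

A \emph{route} of the resulting body is a path of $b_r$, possibly followed by a
path of a copy of $b_u$ which is suspended in the final conjunction of the first
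path, and so on. Routes consist of the atoms and term equalities only. Each
occurrence of an atom or a term equality has a unique sequence of
\emph{predecessors} on the routes through it.

\smallskip\noindent
(B.2) \emph{Removal of repeated calls.} Visit the occurrences of atoms,
predecessors first. If $q$ is functional and $q(\bar x;\bar y')$ has a
predecessor $q(\bar x;\bar y)$, replace $q(\bar x;\bar y')$ by $\bar y'=\bar y$.
Also replace $\bar y'$ by $\bar y$ in every occurrence of which it is a
predecessor.

\smallskip\noindent
(B.3) \emph{Introduction of goal equalities.} Let $A$ be a remaining occurrence
of a traversal atom. List those of its predecessors which are traversal atoms
with the same first argument, followed by $A$, and cut this list into groups of
$K$. The group of $A$ is a history. Let $u$ be its vertex, let $s$ be the root
above $u$, and let $\rho$ be the renaming which maps the labels from $s$ to $u$
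onto the group.

To each occurrence which begins a group assign a fresh copy of the variables of
the corresponding $S_s$. Let a prime denote the copy assigned to the first atom
of the group of $A$. Simultaneously replace every $A$ by
\[
\Bigl(\bigwedge_{N\in N_u}N'=N\rho\Bigr)\wedge S'_s\quad\text{if }u=s,
\qquad\qquad
\Bigl(\bigwedge_{N\in N_u}N'=N\rho\Bigr)\wedge G'_u\quad\text{otherwise.}
\]
The equalities $N'=N\rho$ are called \emph{links}.

\smallskip\noindent
(B.4) \emph{Folding.} Fold every $S'_s$ using the definition of $\new_s$.

\smallskip\noindent
(\emph{Step} C) Apply (B.2)--(B.4) to the clause of each traversal predicate of
$P$, taking the paths of its body as routes.

\noindent\hrulefill
\medskip

We denote the final program by $R_K$. The strategy terminates, because the
forest is finite and each step processes a finite goal once. It never inspects
the clauses of the basic predicates.

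The position of $W_v$ matters. It comes after the last disjunction of a path, so
that the suspensions can depend on the choices made. It comes before the final
conjunction, so that a last call remains a last call. Otherwise, every answer
found deep in a recursion would pay for goal equalities at all levels above it.

\section{Correctness and Efficiency of the Strategy}\label{sec:correct}

In this section $P$ is a traversal program. The four lemmata are proved in the
Appendix. An \emph{exit} of the call $A$ at a node $\state{A\wedge k}{E}$ is a
descendant $\state{k}{E'}$ at which $A$ has just been solved.

\begin{lemma}\label{lem:skip}
Let $q$ be functional, and suppose that $P\models q(\bar x;\bar y)\sigma$ for
every solution $\sigma$ of $E$, where $\bar x,\bar y$ are tuples of terms.
Consider the call $q(\bar x;\bar y')$ at a node with store $E$, and let
$E^*=E\cup\{\bar y'=\bar y\}$. Then the store of every exit implies $E^*$. If
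$E^*$ is solvable, the store of some exit is equivalent to $E^*$.
\end{lemma}

\begin{lemma}\label{lem:laws}
The move of the goals $W_v$ in (B.1), and the steps (B.2) and (B.3), are
applications of rule R4. Hence $R_K$ is derived from $P$ by rules R1--R4.
\end{lemma}

\begin{lemma}\label{lem:embed}
For every ordinary goal $g$ there is an injective map from the nodes of $M_K(g)$
to those of $D_P(g)$ which preserves and reflects the ancestor relation.
Corresponding nodes have the same goal, up to renaming, once most general
solutions of their stores are applied. If $D_P(g)$ is finite, the two trees have
equally general answers.
\end{lemma}

\begin{lemma}\label{lem:sim}
For every ordinary goal $g$ over the predicates of $P$, the tree $D_{R_K}(g)$
has no stuck node. It is obtained from $M_K(g)$ by replacing each skip and each
(at) step on a traversal atom by a bounded chain of non-branching steps, and by
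inserting a bounded chain of (geq) steps after some (or) steps. The two trees
have corresponding leaves and the same answers. Corresponding branches execute
the same basic calls, with the same instantiation up to renaming.
\end{lemma}

\begin{theorem}[Tupling without Rearrangements]\label{th:main}
For every traversal program $P$ and every integer $K\ge1$, the strategy derives
$R_K$ from $P$ by rules R1--R4, with laws in the sense of
Definition~\ref{def:law}. There is a constant $c$, depending only on $K$ and on
the traversal clauses of $P$, such that the following hold for every ordinary
goal $g$ over the predicates of $P$.
\begin{itemize}
\item[(1)] \emph{Correctness.} $g$ is safe in $R_K$, and $P\sqsubseteq R_K$.
\item[(2)] \emph{Order.} The basic calls on each branch of $D_{R_K}(g)$ form a
subsequence of those on some branch of $D_P(g)$, with the same instantiation up
to renaming.
\item[(3)] \emph{No loss.} If $g$ terminates in $P$, then
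$|D_{R_K}(g)|\le c\,|D_P(g)|$, and $D_{R_K}(g)$ has no more leaves than
$D_P(g)$.
\item[(4)] \emph{Memoization.} If $g$ has width at most $K$, then
$|D_{R_K}(g)|\le c\,|M_\infty(g)|$, and branch by branch $R_K$ executes exactly
the basic calls executed in $M_\infty(g)$.
\end{itemize}
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:laws}. By Lemma~\ref{lem:sim}, $g$ is safe
in $R_K$ and $|D_{R_K}(g)|\le c\,|M_K(g)|$, and these two trees agree on leaves,
answers and basic calls. Lemma~\ref{lem:embed} then gives (1), (2) and (3). For
the number of leaves, note that distinct leaves of $M_K(g)$ are mapped to
incomparable nodes. Point (4) holds because $M_K(g)=M_\infty(g)$.
\end{proof}

\begin{corollary}\label{cor:noparam}
Suppose that $P$ has $m$ traversal predicates, all functional and without
parameters. Then the conclusion of Point (4) holds for $R_m$ and every ordinary
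goal.
\end{corollary}

\begin{proof}
The members of a block of $M_\infty(g)$ have the same input. By
Definition~\ref{def:memo}(ii) they have distinct predicates.
\end{proof}

\section{Completeness of the Strategy}\label{sec:complete}

We now show how $K$ can be computed, and that the absence of a suitable $K$
excludes linear time also for tabling and for first order tupling.

Fix a finite set of constructors. A \emph{data tree} is a ground term
$c(l,t_1,\dots,t_k)$, where $l$ is a label, $t_1,\dots,t_k$ are data trees, and
$k$ depends on the constructor $c$. We assume $k=0$ for some $c$. For each $c$
we have the basic predicate
\[
d_c(T;L,T_1,\dots,T_k)\leftarrow T=c(L,T_1,\dots,T_k).
\]

\begin{definition}[Scheme]
A \emph{scheme} is a set of traversal clauses of the form
\[
p(T,\bar X;Y)\leftarrow\bigvee_c\bigl(d_c(T;L,T_1,\dots,T_k)\wedge b\bigr),
\]
where each $b$ is generated by the grammar
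\[
\begin{array}{rcll}
b&::=&q(T_i,\bar x;Z)\wedge b&\text{(recursive call)}\\
&\mid&o(T,\bar x;Z)\wedge b&\text{(computation)}\\
&\mid&e(T,\bar x;Z)\wedge\bigl((Z=0\wedge b)\vee(Z=1\wedge b)\bigr)&\text{(test)}\\
&\mid&r(T,\bar X,\bar x;Z)\wedge Y=Z&\text{(return).}
\end{array}
\]
The basic predicates $o,e,r$ are called \emph{operations}, and they come from
three disjoint sets. Each return symbol $r$ occurs only once in the scheme, and
the output of a test is not the input of any atom. An \emph{interpretation} is
any set of ordinary clauses which defines the operations as functional basic
predicates.
\end{definition}

This is primitive recursion on trees with substitution of parameters, nested
calls and conditionals. The normal form says that an operation may depend on the
current node, and that the result of a call may depend on all its inputs. One
can reach this form by adding arguments and return operations. Doing so may hide
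coincidences between values, and our lower bound concerns the scheme as it is
written.

By induction on proofs, the traversal predicates of a scheme are functional in
every interpretation. We declare all predicates functional. When we count steps
in this section, we do not count those made inside an operation.

A \emph{configuration} is a finite set of calls $q(T,\bar x)$, written with
their inputs only, whose arguments are variables and whose first argument is the
same. Configurations are taken up to renaming. The \emph{successors} of a
configuration $C$ are obtained as follows.
\begin{itemize}
\item[1.] Choose a constructor $c$ and follow the disjunct for $c$ of every call
in $C$. Each variable of $C$ is its own \emph{name}. Name the outputs of $d_c$
by fresh symbols $L,T_1,\dots,T_k$, the same for all calls. Name the output of
any other atom by the term formed from its predicate and the names of its
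inputs.
\item[2.] Choose an outcome, $0$ or $1$, for each name of a test output. This
determines one path for each call in $C$.
\item[3.] Choose $i$, collect the recursive calls on $T_i$ from these paths, and
replace distinct names of inputs by distinct variables.
\end{itemize}
Every configuration has finitely many successors, and they can be computed. A
traversal predicate $p$ is \emph{bounded} if finitely many configurations are
reachable from $\{p(T,\bar X)\}$. In this case a search finds all of them, and
we let $K(p)$ be the largest number of calls in any of them.

We compare our strategy with the following liberal first order system. Write the
scheme as a set of definite clauses, one for each path, together with the
clauses for the predicates $d_c$ and the clause $X=X$.

\begin{definition}[First Order Derivative]\label{def:fo}
A \emph{first order derivative} of a scheme is a finite set of definite clauses,
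obtained from those of the scheme by steps of the following kinds:
\begin{itemize}
\item[(i)] define a fresh predicate by finitely many clauses whose bodies use
only earlier predicates;
\item[(ii)] form a resolvent of two clauses already obtained;
\item[(iii)] instantiate a clause, permute its body, or delete one of two
identical body atoms;
\item[(iv)] form a clause whose body has an atom with a predicate defined by
(i), provided that all its resolvents on that atom with the defining clauses are
variants of clauses already obtained.
\end{itemize}
Clauses may be discarded at will.
\end{definition}

Step (ii) covers unfolding and step (iv) covers folding. Step (iii) covers goal
rearrangement and the merging of calls by functionality. We do not ask that a
first order derivative preserve termination, and we charge it only for its
shortest successful derivation.

\begin{theorem}[Completeness for Linear Time]\label{th:complete}
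Let $p$ be a traversal predicate of a scheme.
\begin{itemize}
\item[(1)] Suppose that $p$ is bounded, and let $K=K(p)$. In every
interpretation, every goal $p(t,\bar s;y)$ has width at most $K$. If $t$ is a
data tree with $n$ nodes, each branch of the tree of this goal in $R_K$ has
$O(n)$ steps. If, moreover, $\bar s$ is ground and each call of an operation has
at most one exit, the whole tree has $O(n)$ steps. The constants do not depend
on the interpretation.
\item[(2)] Suppose that $p$ is not bounded. Then for every $n$ there are an
interpretation, a data tree $t_n$ with $O(n)$ nodes, and constants $\bar s$ such
that $p(t_n,\bar s;Y)$ succeeds and its proof contains
$\Omega(n\log n/\log\log n)$ distinct traversal atoms. For every first order
derivative of the scheme, each successful SLD-derivation of this goal in this
interpretation has $\Omega(n\log n/\log\log n)$ steps.
\end{itemize}
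\end{theorem}

\begin{proof}
See the Appendix. Point (1) rests on Lemma~\ref{lem:sim}. Point (2) rests on the
fact that a long sequence of distinct configurations must consist mostly of
large ones.
\end{proof}

Tabled evaluation~\cite{TS86} derives every atom of the proof, so in case (2) it
is superlinear as well. Therefore, if tabling or some first order derivative
evaluates $p$ in linear time, uniformly in the interpretation, then the search
for $K(p)$ halts and the strategy derives a linear program with the guarantees
of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:decide}
For schemes without tests it is decidable whether $p$ is bounded. If it is not,
both bounds in Theorem~\ref{th:complete}(2) can be replaced by $\Omega(n^2)$.
\end{proposition}

\section{Final Remarks and Related Work}\label{sec:final}

The language, the rules, and the idea of folding a goal equality in place of a
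goal are due to Pettorossi and Proietti~\cite{PP04}. A functional precursor is
the higher order generalization of Pettorossi and Skowron~\cite{PS87}. We have
added a uniform family of definitions, a proof that they always lead to folding,
and the comparison with memoization and with derivations which rearrange goals.

Bossi and Cocco~\cite{BC94} preserve universal termination by excluding
rearrangements, and Bossi, Cocco and Etalle~\cite{BCE96} give sufficient
conditions under which a rearrangement preserves left termination. Strategies
which terminate on classes of Horn clauses are given in~\cite{PP95,DFPP18}.
Their guarantees are declarative and do not concern the order of evaluation.

For functional programs, the removal of redundant calls has been studied by
Cohen~\cite{Coh83}, Chin~\cite{Chi93}, and Chin, Khoo and Jones~\cite{CKJ06}.
Chin's method handles one recursion argument, and~\cite{CKJ06} gives conditions
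for several. Bransen, Dijkstra and Swierstra~\cite{BDS14} obtain tupling from
attribute grammars, and Liu and Stoller~\cite{LS03} derive programs which keep
explicit caches. In these settings there are no partially instantiated goals and
no backtracking.

Our construction borrows several ideas. Specializing an evaluator to the visits
which a node has already received goes back to Kennedy and Warren~\cite{KW76}.
Representing later visits by closures is the technique of Saraiva and
Swierstra~\cite{SS99}. The link between attribute grammars and primitive
recursive schemes is due to Courcelle and Franchi-Zannettacci~\cite{CF82}.
Recognizing repeated calls by the identity of their inputs is value
numbering~\cite{CS70}. The last part of the proof of Theorem~\ref{th:complete}
follows the known principle that a finite derivation can save only a bounded
amount of unshared work per step; see Amtoft~\cite{Amt91} and Zhu~\cite{Zhu94}
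for bounds of this kind. The selection of lexicographically least runs in the
proof of Proposition~\ref{prop:decide} is a standard tool for
transducers~\cite{SS10}.

Our results have the following limits. The cost measure is the number of
resolution steps, as in~\cite{PP04}. The program $R_K$ may be very large, since
the number of histories grows at least exponentially with $K$ when there are two
traversal predicates. The strategy does not share work between different
branches of the search, it does not detect inputs which are equal by accident,
and it uses no algebraic laws such as associativity. We prove refinement and not
equivalence, since a skipped call might have looped. We do not know whether
boundedness is decidable for schemes with tests.

\section*{Appendix}

We use the soundness and completeness of resolution in the following
form~\cite{Apt97}: an atom is a logical consequence of a definite program iff it
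has a finite proof tree built from instances of its clauses.

\begin{proof}[Proof of Lemma~\ref{lem:skip}]
Let $\sigma$ solve the store of an exit. The steps leading to that exit give a
proof tree for $q(\bar x;\bar y')\sigma$. Since $\sigma$ solves $E$, we also
have $P\models q(\bar x;\bar y)\sigma$. By functionality
$\bar y'\sigma=\bar y\sigma$, so $\sigma$ solves $E^*$.

Now let $\mu$ be a most general solution of $E^*$. The atom
$q(\bar x;\bar y')\mu=q(\bar x;\bar y)\mu$ has a proof tree. Follow this tree
from left to right, choosing the disjuncts that it uses, and give each fresh
variable the value that it has there. We reach an exit whose store $E'$ has a
solution which agrees with $\mu$ on all old variables. Every solution of $E^*$
is an instance of $\mu$. Hence it becomes a solution of $E'$ after a change on
the fresh variables only.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laws}]
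All goals involved use only predicates of $P$, because folding comes last. Fix
$\vartheta$ and $k$ as in Definition~\ref{def:law}. For each step we compare the
trees for the old and the new body, pairing nodes which differ only by
corresponding parts of the two bodies.

A suspension is not a variable, and corresponding suspensions contain the same
goal variables of the head. So a goal equality which comes from $k$, or whose
left side comes from the head, is stuck in one tree iff it is stuck in the
other. The context can copy a suspension and run it, but no rule lets it take
the suspension apart.

\smallskip\noindent
\emph{The move in} (B.1). Goal equalities do not branch, do not fail, and do not
add to the depth. Ordinary goals neither bind nor call goal variables. Hence, if
$W_v$ is not stuck in front of $b_v$, it is not stuck at the beginning of a
final conjunction, and it makes the same bindings there.

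\smallskip
After (B.1) the body has the following property, which (B.2) preserves.

\smallskip\noindent
\emph{Property} (R). On every branch, the occurrences of atoms and term
equalities of the body which are selected form an initial part of a route. They
are selected in that order, once each, and each is solved before the next one is
selected.

\smallskip
Indeed, suppose that the part for $v$ is entered at most once, as is the case
for the root. Then at most one copy of $W_v$ is executed, and only its
suspensions become available to the context. The rest of the chosen path is
ordinary and leftmost, so it is solved before the context regains control. When
a suspension for a child of $v$ passes its lock, the variable on the left of
that lock is replaced by $\true$ in the whole goal. Every later attempt to run a
suspension for a child of $v$ is then stuck at its lock. Thus at most one child
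is entered, at most once, and (R) follows by induction. For the clauses of
Step~C, Property (R) is immediate.

\smallskip\noindent
\emph{Step} (B.2). Consider one replacement. By (R), whenever the occurrence is
selected, its predecessor has been solved, so Lemma~\ref{lem:skip} applies. If
$E^*$ is unsolvable, the old call has no exit and the new equalities fail.
Otherwise, by (M), the new tree continues like the old tree below one of the
exits, and a success below any other exit gives a success below that one. By (R)
the occurrence is not selected again. So termination and success are preserved,
and the depth does not grow. Replacing $\bar y'$ by $\bar y$ in later
occurrences has no effect, since by (R) the store contains these equalities when
such an occurrence is selected.

\smallskip\noindent
\emph{Step} (B.3). Suppose that the old tree selects $A$, with vertex $u$. By
(R), the earlier atoms of its group have been selected once each and in order,
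and no other occurrence using the same primed copy has been selected. The primed
variables are local, so the context has not touched them.

It follows by induction along the group that the variables of $N'_u$ do not
occur in the store, and that the left sides of $W'_u$ are unbound. If $u$ has a
parent $v$, it follows also that $G'_u$ is bound to
$H'_v=\true\wedge S'_u$ and that $H'_v$ is unbound. Hence the links, the lock
(if any) and $W'_u$ are executed without failing, branching or getting stuck,
and without any (at) step. Then $A'_u$ is selected. Its arguments are equated by
the links to those of $A$. So the two trees have the same choices, failures,
successes and depth.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
The replacement of $\bar y'$ by $\bar y$ at a skip affects which calls are
skipped later. It has no other effect, because $\bar y'=\bar y$ is in the store,
and we disregard it when comparing goals.

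We map each node $\state{k}{E}$ of $M_K(g)$ to a node $\state{k}{E'}$ of
$D_P(g)$ with an equivalent store. The root goes to the root, and all steps
other than skips are copied.

Consider a skip of $q(\bar x;\bar y')$ justified by $q(\bar x;\bar y)$. All
calls issued by members of one block have the same nesting level. So the earlier
call is not an ancestor of the later one, and it has been solved on the
corresponding branch of $D_P(g)$. Thus Lemma~\ref{lem:skip} applies at the image
of the node. If the skip fails, the call has no exit in $D_P(g)$. Otherwise we
map the child of the node to an exit with an equivalent store. This defines the
map, and it has the stated properties. In particular, every answer of $M_K(g)$
is a variant of an answer of $D_P(g)$.

Let $D_P(g)$ be finite. We show that every answer below the image $d$ of a node
$m$ is an instance of an answer below $m$, by induction on the height of the
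tree below $d$. Only a skip needs an argument. A success leaf below $d$ lies
below some exit of the skipped call. By Lemma~\ref{lem:skip} and (M), its answer
is an instance of an answer below the chosen exit. The induction hypothesis
applies to that exit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We follow a branch of $M_K(g)$ and build the corresponding branch for $R_K$. To
each block $B$ we associate an \emph{activation}. This is the copy of a clause
of $R_K$ which is created when the first member of $B$ is executed. It is a
clause of Step~C if that member is an atom of $g$, and a clause for some
$\new_r$ otherwise. We write $G_u,H_u,N_u$ for the variables as they appear in
the activation.

We also build a map $\pi$ from the individual variables used on the new branch
to those used on the old one. It fixes the variables of $g$. It sends the local
variables of the body for a member of $B$ to the corresponding local variables
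of the clause copy used for that member in $M_K(g)$. When a link $N'=x$ is
executed, we put $\pi(N')=\pi(x)$.

We maintain the following invariants for each block $B$, whose members so far
form the history $v$.
\begin{itemize}
\item[(I1)] The activation has executed the transformed version of an initial
part of a route. Take the conjuncts of this part as they were when (B.2) reached
them. Then $\pi$ maps them to the conjuncts selected so far in the bodies of the
members of $B$. Moreover, $\pi$ is injective on the variables of the history and
the local variables of these bodies.
\item[(I2)] Suppose that $B$ does not consist of an atom of $g$, and that its
last member has been solved. For each child $u$ of $v$, the variable $G_u$ is
bound to the suspension for $u$ which continues this route. The variables $H_v$,
$H_u$ for proper descendants $u$ of $v$, and $G_u$ for descendants below the
children, are unbound. For proper descendants $u$, no variable of $N_u$ occurs
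in the store.
\item[(I3)] The new store consists of links, whose left sides were fresh for the
store when they were added, and of equalities which $\pi$ maps onto the old
store.
\end{itemize}
On both branches the current goal is a stack of remainders of bodies, one for
each unfinished call, followed by the rest of $g$.

Eliminating the links from the new store gives the old store up to renaming. So
by (I3) the two stores are solvable together, and they give the same answers and
the same instantiation to corresponding atoms. Term equalities, disjunctions and
executed basic calls are therefore copied step by step.

Suppose that $M_K(g)$ selects an atom issued by a member of $B$. By the
injectivity in (I1), two calls issued by $B$ have the same input variables iff
their counterparts on the route do. Thus (B.2) has removed the counterpart of
the atom iff Definition~\ref{def:memo} skips it. In that case the two branches
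add corresponding equalities and make corresponding replacements of variables.

For the same reason, the groups of (B.3) are the blocks of
Definition~\ref{def:memo}(iii). Let the selected atom be an executed traversal
call, belonging to the block $B'$, and let $u$ be its vertex. The new branch
first executes the links for $N_u$. Their left sides are fresh for the store,
either because $B'$ is new or by (I2). If $B'$ is new, the branch then calls
$\new_u$, whose goal arguments are distinct unbound variables, and this creates
the activation of $B'$. If $B'$ is not new, its previous member has been solved,
because the two members have the same nesting level. By (I2) the branch then
runs the suspension for $u$ and passes its lock.

In both cases the branch arrives at the transformed copy of $b_u$, which
corresponds to the body entered by $M_K(g)$. On the variables of the extended
history, $\pi$ is the composition of the renaming $\rho$ with the map $\pi$ on
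the route of $B$, so it is injective. The local variables of the members of $B'$
are fresh, and they never occur in calls issued by $B$. Hence (I1) holds for
$B'$.

When the final conjunction of $b_u$ is reached, the new branch executes $W_u$.
Its left sides are unbound. The suspension for a child $w$ of $u$ contains the
lock $H_u$, the variable $H_w$, goal variables of proper descendants of $w$, and
local goal variables of the activation. The latter are unbound, or they are
bound to suspensions of deeper activations, which contain no goal variable from
the head of this one. So $G_w$ does not occur in the suspension, and no step of
$W_u$ is stuck. This establishes (I2) for the time when the call is solved. The
return from a call takes no step on either branch.

Finally, links and locks are executed only in place of an (at) step on a
traversal atom. The goal $W_u$ is executed immediately after such a step or
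immediately after an (or) step. The lengths of these chains, and the number of
equalities which replace a skip, are bounded in terms of the arities and the
degree of the forest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
(1) Fix a branch of the tree $M_\infty$ of the goal. We show, by induction on
the nesting level, that the members of each block, written with their inputs
only, are distinct calls of some reachable configuration. This is clear for the
first block.

Let it hold for $B$, with configuration $C$. All atoms $d_c$ issued by $B$ which
have been solved have the same $c$, since the store is solvable. Give names to
the outputs of the calls issued by $B$ as in the definition of successors. By
induction on time, distinct variables get distinct names: if two executed calls
had the same predicate and inputs with the same names, they would have the same
input variables, and the second would have been skipped. Two tests with the same
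name have the same output variable after skipping, so they cannot be passed with
different outcomes.

Extend these outcomes arbitrarily to all test names for $C$. The executed calls
on $T_i$ are then distinct calls of a successor of $C$, up to renaming. This
proves the claim, and so the width is at most $K$.

If $t$ is a data tree with $n$ nodes, distinct blocks on a branch correspond to
distinct nodes of $t$. The branch thus executes at most $Kn$ traversal calls,
and each accounts for boundedly many steps. If $\bar s$ is ground, then by
functionality all inputs and all test outcomes are ground. At each disjunction,
all alternatives but at most one then fail within two steps. If operations have
at most one exit, the counted steps form one chain with dead ends of bounded
size. Lemma~\ref{lem:sim} transfers both bounds to $R_K$.

\smallskip\noindent
(2) \emph{Large configurations.} Infinitely many configurations are reachable,
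and each has finitely many successors. So for every $n$ some configuration has
distance exactly $n$ from the initial one. A shortest path $C_0,\dots,C_n$ to it
consists of distinct configurations.

Let there be $m$ traversal predicates, each with at most $a$ inputs. The number
of configurations with at most $j$ calls is at most
$(m+1)^j(aj)^{aj}=2^{O(j\log j)}$. For a small constant $\varepsilon>0$ and
$j=\lfloor\varepsilon\log n/\log\log n\rfloor$, this is less than $n/2$ when $n$
is large. Hence
\[
\sum_{\ell=0}^n|C_\ell|=\Omega(n\log n/\log\log n).
\]

\emph{The input.} Build $t_n$ with a spine $w_0,\dots,w_n$ which follows the
constructors and the children chosen along the path. Let $w_n$ and all nodes off
the spine be leaves. Take all labels and all elements of $\bar s$ to be distinct
fresh constants. Then distinct nodes $w$ carry distinct subtrees $t_w$.
Interpret each computation and each return operation freely, as
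$o(\bar X;Z)\leftarrow Z=\hat o(\bar X)$ with a fresh function symbol $\hat o$.
For any assignment of outcomes to the ground test calls, the evaluation of
$p(t_n,\bar s;Y)$ is finite and successful, by induction on the data tree.

We choose the outcomes, going down the spine, so that the distinct ground calls
on $w_\ell$ are those of $C_\ell$, with distinct values for distinct variables.
Suppose that this holds for $w=w_\ell$. The values created at $w$ which can be
used as inputs are:
\begin{itemize}
\item the label of $w$ and the subtrees at its children;
\item terms $\hat o(t_w,\dots)$, for computations $o$;
\item terms $\hat r(t_{w'},\dots)$, for return symbols $r$ and children $w'$ of
$w$.
\end{itemize}
Each input of a call on $w$ is an initial input, or a value of one of these
kinds created at a proper ancestor of $w$. It therefore differs from all values
created at $w$.

A value $\hat o(\dots)$ determines $o$ and its inputs. A value $\hat r(\dots)$
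determines the recursive call which returned it, because $r$ occurs only once
and its first arguments are the inputs of that call. By induction on names,
distinct names of inputs at $w$ have distinct values. Distinct test names at $w$
are thus distinct ground calls, and tests at different nodes differ in their
first argument. So we can give the tests at $w$ the outcomes chosen in the step
from $C_\ell$ to $C_{\ell+1}$, and the claim holds for $w_{\ell+1}$.

Give all other tests the outcome $0$. Interpret the tests by the finitely many
facts which this evaluation uses. The proof of the goal then contains at least
$\sum_\ell|C_\ell|$ distinct traversal atoms.

\smallskip
\emph{First order derivatives.} Let $F$ be a set of ground atoms over the
predicates of the scheme. We say that $F$ \emph{supports} a ground atom if the
atom is in $F$, or if it is the head of a ground instance of a defining clause
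of Definition~\ref{def:fo}(i) whose body atoms are supported. This is well
defined because definitions are not recursive, and it is monotone in $F$. An
\emph{extension} adds to $F$ the head of a ground instance of a clause of the
scheme whose body is contained in $F$. A clause has \emph{cost} at most $\gamma$
if, whenever $F$ supports the body of a ground instance of it, at most $\gamma$
extensions give a set which supports the head.

The clauses of the scheme have cost at most $1$, and defining clauses have cost
$0$. The cost of a resolvent is at most the sum of the costs of its parents.
Step (iii) does not increase the cost. For step (iv), a supported body supports
its defined atom through an instance of a defining clause. This gives a ground
instance of one of the resolvents, with the same head and with a supported body.
So the cost is at most the largest cost of these resolvents. Hence all clauses
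of a first order derivative $Q$ have cost at most some $\gamma$, which does not
depend on the interpretation.

A successful derivation with $\lambda$ steps by clauses of $Q$ yields a ground
proof tree with $\lambda$ nodes justified by $Q$, above true operation atoms.
Start with the set of these operation atoms and process the tree from the leaves
upwards. After at most $\gamma\lambda$ extensions we have a set $F$ of true
atoms which contains the solved goal. For each of its traversal atoms, $F$
contains the body of a ground clause instance with that head.

By functionality, a true traversal atom is the head of only one ground clause
instance with a true body. Therefore $F$ contains all traversal atoms of the
proof above, and $\gamma\lambda\ge\sum_\ell|C_\ell|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decide}]
Without tests, a successor is determined by a \emph{letter} $(c,i)$. A
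\emph{site} is an occurrence of a recursive call in the scheme. It carries the
letter $(c,i)$ if it is a call on $T_i$ in a disjunct for $c$. A \emph{run} is a
sequence of sites which starts in the clause for $p$, and in which each further
site lies in the clause for the predicate of the previous one. The configuration
reached by a word of letters consists of the calls reached by the runs which
carry that word.

For two runs with the same word, the pair of calls reached, up to renaming,
determines the pair reached after one more pair of sites. So a finite automaton
recognizes the pairs of runs which reach the same call. Order the sites, and say
that a run is \emph{least} if no lexicographically smaller run with the same
word reaches the same call. By projection and complementation, the least runs
form an effectively regular language. This language is closed under prefixes,
since a smaller equivalent of a prefix would give a smaller equivalent of the
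whole run.

Take a deterministic automaton for the least runs whose states remember the last
site read. Keep its reachable accepting states, and replace each site by its
letter. In the resulting nondeterministic automaton every state lies on an
accepting path. The number of accepting paths for a word equals the number of
calls in the configuration reached by that word.

Weber and Seidl~\cite{WS91} proved that, in such an automaton, the number of
accepting paths per word is unbounded iff there are distinct states $s,s'$ and a
word $v$ which labels paths from $s$ to $s$, from $s$ to $s'$, and from $s'$ to
$s'$. They also proved that this condition is decidable. Since there are
finitely many configurations of each size, this decides whether $p$ is bounded.

If the condition holds and the word $u$ leads to $s$, the configuration reached
by $uv^i$ has at least $i$ calls. Along $uv^n$ the sizes of the configurations
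add up to $\Omega(n^2)$. The last two parts of the proof of
Theorem~\ref{th:complete}(2) apply to this path without change.
\end{proof}

\end{document}
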